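\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\prob}{\mathrm{P}}
\SetKwInput{KwInput}{Input}

\begin{document}
\title[The Bit Complexity of Kernel Features]{One-Bit Noise Shaping and the Bit Complexity of Kernel Features}
\author{Claude}
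\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many bits a quantized feature map needs in order to approximate a shift-invariant kernel through an inner product. For spectral approximation on large domains, we prove that one-bit quantization is asymptotically free: for integrable kernels, the least number of one-bit features is $1+o(1)$ times the least number of real-valued features. For the Gaussian kernel with vanishing regularization, the optimal number of bits is $r+\II/\log r$ up to a factor $2+o(1)$, where $r$ is the effective dimension and $\II$ is the information gain. The formula is asymptotically exact when either term dominates, and it is smaller than the cost of high-precision features by an unbounded factor. For uniform approximation of the Gaussian kernel on a fixed cube in $\R^d$, we show that the best error with $m$ bits is $\exp(-m^{1/(d+1)+o(1)})$. Distributed noise shaping of random Fourier features attains this rate with a suitable decoder. We also find the optimal exponent when the dimension grows.
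\end{abstract}
\maketitle

\section{Introduction}
A kernel machine becomes a linear model once the kernel $k$ is replaced by an inner product of finitely many features. When $k(x,y)=\kappa(x-y)$ is shift-invariant with $\kappa(0)=1$, the standard choice is the vector of random Fourier features (RFFs) \cite{RR},
\begin{equation}\label{rff}
z(x)=\cos(\Omega^\top x+\xi)\in\R^m .
\end{equation}
Here the columns of $\Omega$ are drawn independently from the spectral measure of $\kappa$, and the entries of $\xi$ are independent uniform phases. Our main example is the radial basis function (RBF) kernel $k(x,y)=\exp(-\|x-y\|_2^2/2)$, whose spectral measure is $\mathcal N(0,I_d)$. Other bandwidths are obtained by rescaling the data.

Training stores one feature vector per sample, so the relevant cost is the number of bits in that vector. Zhang, Kannan, Cloninger and Saab \cite{ZKCS} proposed to reduce this cost by noise shaping, with the aim of a favorable trade-off between bits and accuracy. We ask what the best possible trade-off is.

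\subsection{Related Work}
RFFs have been quantized by stochastic rounding \cite{ZMDR}, with Lloyd--Max alphabets \cite{LL}, and on one side of the inner product only \cite{SJ}. For $\Sigma\Delta$ and distributed noise shaping, \cite{ZKCS} proves a uniform error bound in which the quantization terms decay exponentially in the number of bits. That bound also contains a sampling term $(\log p/p)^{1/2}$, where $p$ is the number of condensed features, so the guarantee on the total error is polynomial. For $N$ samples and fixed regularization, the spectral guarantees in \cite{ZMDR,ZKCS} require a number of features that grows at least linearly in $N$.

The number of real-valued features is better understood. It can be reduced by leverage score sampling \cite{AKM,Bach}, Taylor expansion \cite{CKS} and quadrature \cite{DDR,CLM}. Storing such features in fixed point costs a logarithmic number of bits for each. Without any restriction on the decoder, Alon and Klartag \cite{AK} determined the number of bits needed for the inner products of a worst-case finite set. We know of no earlier lower bound on bits, for a specific kernel, that exceeds the bound on the number of features.

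For bandlimited signals, $\Sigma\Delta$ quantization is exponentially accurate \cite{DGK}, but metric entropy prevents it from beating high-precision sampling \cite{KW}. One might expect the metric entropy of the unit ball of the reproducing kernel Hilbert space \cite{Kuhn} to play the same role here. We show that it does so only up to a logarithmic factor, which one-bit noise shaping can save.

\subsection{Methods and Contributions}
Our spectral upper bounds use features that are local to the cell of a partition containing $x$. We identify the cells with points of a finite affine plane and spread the quantization error along lines, as in Algorithm~\ref{alg}. The underlying configuration, many disjoint linear representations of one coordinate, is familiar from majority-logic decoding and from codes for private information retrieval \cite{FVY}.

\begin{algorithm}[ht]
\caption{Noise shaping along lines}\label{alg}
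\DontPrintSemicolon
\KwInput{A prime $P$, a list of $L\le P+1$ directions in $\mathbb F_P^2$, a cell $c\in\mathbb F_P^2$, an integer $0\le t<(L+1)^J$}
Write $t=\sum_{j=0}^{J-1}t_j(L+1)^j$ with $0\le t_j\le L$\;
\For{$j=0$ \KwTo $J-1$}{
Let $s^{(j)}$ have one bit, initially $0$, for each point and each line with a listed direction\;
Switch on the lines through $c$ in the first $t_j$ directions\;
Switch on all points of these lines other than $c$\;}
Store $s^{(0)},\dots,s^{(J-1)}$\;
\end{algorithm}

For the lower bounds we add up the quantized features of many random points. The sum has little entropy, yet it must determine many empirical Fourier coefficients accurately. This adapts the coin-weighing bound of Erd\H os and R\'enyi \cite{ER}, and is related to the counting method of Shoup and Smolensky \cite{SS}. Our contributions are as follows.
\begin{itemize}
\item For spectral approximation on large domains, one-bit features are asymptotically as efficient as real ones (Theorem~\ref{thm:free}). For the RBF kernel, Theorem~\ref{thm:main} gives the optimal number of bits as the regularization vanishes, and Theorem~\ref{thm:data} gives an upper bound for every data set.
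\item The total error cannot decay exponentially in the number of bits. Theorem~\ref{thm:uniform} finds the true rate and shows that the quantizer of \cite{ZKCS} attains it after a change of decoder.
\item Theorem~\ref{thm:dim} gives the optimal power of $1/\varepsilon$ for uniform error $\varepsilon$ in every dimension.
\end{itemize}

\section{Noise Shaping Quantization Preliminaries}
Logarithms are natural, $|\cdot|$ applied to a subset of $\R^d$ is Lebesgue measure, and the Fourier transform is $\widehat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. Let $\mathcal A_b$ consist of $2^b$ equally spaced points with endpoints $\pm1$.

\begin{definition}[Quantized feature map]
A \emph{$b$-bit feature map of length $m$} is a measurable map $q:\X\to\mathcal A_b^m$. Together with a linear map $V$ from $\R^m$ to a Hilbert space $\HH$, it defines the estimate
\begin{equation}\label{estimate}
\widehat k(x,y)=\langle Vq(x),Vq(y)\rangle .
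\end{equation}
It uses $mb$ bits per sample. We place no restriction on how $q$ is computed.
\end{definition}

The schemes of \cite{ZKCS} have this form. We will use the one-bit distributed noise-shaping quantizer $Q_\beta$ of \cite{CG}, with $\beta\in(1,2)$. It splits its input into $p$ blocks of length $\lambda$, and on each block runs
\[
u_0=0,\qquad q_j=\sign(y_j+\beta u_{j-1}),\qquad u_j=y_j+\beta u_{j-1}-q_j ,
\]
with $\sign(0)=1$. If $\|y\|_\infty\le2-\beta$, then $|u_j|\le1$ by induction. For the condensation operator $V_\beta=I_p\otimes(\beta^{-1},\dots,\beta^{-\lambda})$, telescoping gives
\begin{equation}\label{beta}
\|V_\beta y-V_\beta Q_\beta(y)\|_\infty\le\beta^{-\lambda}.
\end{equation}

\begin{definition}[Line condensation operator]
For a vector $s$ indexed by the $P^2$ points $a$ and the $LP$ lines $l$ of Algorithm~\ref{alg}, let $Ws=\sum_l s_l\mathbf 1_l-\sum_a s_ae_a\in\R^{P^2}$.
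\end{definition}

Distinct lines through $c$ meet only at $c$, so $Ws^{(j)}=t_je_c$. Hence
\begin{equation}\label{lines}
\sum_j(L+1)^jWs^{(j)}=t\,e_c .
\end{equation}
For example, $P=1009$ and $L=255$ give $8$-bit precision with fewer than $1.26$ bits per coordinate. The next proposition applies \eqref{lines} to local features.

\begin{proposition}\label{prop:local}
Let $\X$ be partitioned into measurable cells, and let $c(x)$ be the cell of $x$. For $j=1,\dots,D$, let $a_j:\X\to[-1,1]$ be measurable, $\delta_j\in(0,1]$ and $v_{c,j}\in\HH$. Suppose that $v_{c,j}$ vanishes outside a set of $G_j\ge1$ cells, and that the union of these sets has $G$ cells. Then there are a one-bit feature map $q$ and a linear map $V$ with
\[
Vq(x)=\sum_j\widetilde a_j(x)\,v_{c(x),j},\qquad|\widetilde a_j(x)-a_j(x)|\le\delta_j ,
\]
and the length of $q$ is at most
\[
1+G+\sum_j\gamma(G_j)\,G_j\Bigl(1+\frac{2\log(2/\delta_j)}{\log 2G_j}\Bigr).
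\]
Here $\gamma$ is a universal bounded function that tends to $1$ at infinity.
\end{proposition}
\begin{proof}
Put $t_j=\lfloor(a_j+1)/\delta_j\rfloor\le2/\delta_j$ and $\widetilde a_j=\delta_jt_j-1$. Let $P$ be the least prime with $P^2\ge G_j$, and let $L=\lceil P/\log P\rceil$. Label the $G_j$ cells by distinct points of $\mathbb F_P^2$. Encode $t_j(x)e_{c(x)}$ by Algorithm~\ref{alg}, using all zeros if $c(x)$ has no label. This takes at most $(P^2+LP)\bigl(1+\log(2/\delta_j)/\log(L+1)\bigr)$ bits. By the prime number theorem, $P^2+LP\sim G_j$ and $\log(L+1)\sim\frac12\log 2G_j$.

By \eqref{lines}, $\delta_jt_j(x)v_{c(x),j}$ is linear in these bits. The offset $-\sum_jv_{c(x),j}$ is linear in the $G$ cell indicators. One constant bit converts the alphabet $\{0,1\}$ to $\{\pm1\}$.
\end{proof}

\section{Main Results and Space Complexity}
The lower bounds below hold for every feature map, and hence for every realization of a random one. Except in Theorem~\ref{thm:dim}, the dimension $d$ is fixed.

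\subsection{Approximation error bounds}
\subsubsection{Spectral approximation guarantees}
Let $K$ and $\widehat K$ be the Gram matrices of $k$ and $\widehat k$ when $\X$ is a finite data set. When $\X$ is a cube, let them be the integral operators on $L^2(\X)$. Given a regularization $\eta>0$ and $\Delta\in(0,1/2]$, we ask that
\begin{equation}\label{spectral}
(1-\Delta)(K+\eta I)\preccurlyeq\widehat K+\eta I\preccurlyeq(1+\Delta)(K+\eta I).
\end{equation}
This is the condition used to control the risk of kernel ridge regression in \cite{AKM,ZMDR,ZKCS}. Let $m_b$ be the least length of a $b$-bit feature map for which \eqref{spectral} can hold. Let $m_\R\le m_b$ be the least rank of any positive semidefinite $\widehat K$ satisfying \eqref{spectral}. The next three theorems are proved in Appendix~\ref{app:spectral}.

\begin{theorem}\label{thm:free}
Let $\kappa\in L^1(\R^d)$ be real, continuous and positive definite, and let $\X=[-T,T]^d$. Fix $\eta$ and $\Delta$, and put $\tau=\Delta\eta/(1-\Delta)$. Assume that $\tau<\max\widehat\kappa$ and $|\{\widehat\kappa=\tau\}|=0$. Then, as $T\to\infty$,
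\[
m_1\sim m_\R\sim\frac{|\X|}{(2\pi)^d}\,\bigl|\{\widehat\kappa>\tau\}\bigr| .
\]
\end{theorem}

Precision does have a price when $\eta$ is very small. For the RBF kernel, put $n=\log(1/\eta)$ and
\begin{equation}\label{rI}
r=\frac{|\X|}{(2\pi)^d}\bigl|\{\omega:\|\omega\|_2^2\le2n\}\bigr|,\qquad
\II=\frac{|\X|}{(2\pi)^d}\int\Bigl(n-\frac{\|\omega\|_2^2}2\Bigr)_+d\omega=\frac{2nr}{d+2}.
\end{equation}
These are the leading terms of the Szeg\H o formulas for the effective dimension $\tr K(K+\eta I)^{-1}$ and the information gain $\log\det(I+K/\eta)$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $k$ be the RBF kernel on $\X=[-T,T]^d$ and fix $\Delta$. Let $\eta\to0$ and $\log T/\log n\to\infty$. Then $m_\R\sim r$, and
\begin{equation}\label{mainbound}
(1-o(1))\max\Bigl\{r,\frac{\II}{\log r}\Bigr\}\le m_1\le(1+o(1))\Bigl(r+\frac{\II}{\log r}\Bigr).
\end{equation}
Moreover, uniformly in $b\ge1$,
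\begin{equation}\label{bbound}
m_b\ge(1-o(1))\,\frac{\II}{\log r+2b\log2}.
\end{equation}
\end{theorem}

Thus $m_1\sim r$ when $n=o(\log r)$, and $m_1\sim\II/\log r$ when $n/\log r\to\infty$. Up to constants, an upper bound of the same kind holds however the data are distributed.

\begin{theorem}\label{thm:data}
Let $K$ be the RBF Gram matrix of any $N$ points in $\R^d$, and let $0<\eta\le N$. Put $\tau=2^{-d-5}\Delta^2\eta$ and $\ell=\log(N/\tau)$. If $K$ has at most $R$ eigenvalues larger than $\tau$, and $R\ge\ell^{2d}$, then
\[
m_1\le C_d\,R\Bigl(1+\frac{\ell}{\log R}\Bigr).
\]
\end{theorem}

At most $(1+\eta/\tau)s_\eta$ eigenvalues exceed $\tau$, where $s_\eta=\tr K(K+\eta I)^{-1}$. So for fixed $\Delta$, $O(s_\eta)$ bits per sample suffice whenever $s_\eta$ is at least a fixed positive power of $N/\eta$.

\subsubsection{Point-wise error bounds}
The next two theorems are proved in Appendix~\ref{app:pointwise}. In both, $k$ is the RBF kernel and $n=\log(1/\varepsilon)$.

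\begin{theorem}\label{thm:uniform}
Fix $\X=[-T,T]^d$ and $\beta\in(1,2)$, and let $\varepsilon\to0$.
\begin{enumerate}
\item Let $q$ be a $b$-bit feature map of length $m$. If some $w:\X\to\R^m$ satisfies $|\langle q(x),w(y)\rangle-k(x,y)|\le\varepsilon$ for all $x,y\in\X$, then
\[
m\,(b+\log n)\gtrsim\frac{n^{d+1}}{\log^dn}.
\]
\item There are $p=O((n/\log n)^d)$ and $\lambda=O(n)$ with the following property. Let $z$ be the RFFs \eqref{rff} with $m=\lambda p$, and let $q(x)=Q_\beta((2-\beta)z(x))$. With probability $1-o(1)$, there is a positive semidefinite $M\in\R^{p\times p}$ such that
\[
\sup_{x,y\in\X}\bigl|\langle V_\beta q(x),MV_\beta q(y)\rangle-k(x,y)\bigr|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

Part (1) covers \eqref{estimate} as well as semi-quantized estimates. The matrix $M$ in part (2) is explicit and does not depend on the data; in \cite{ZKCS} it is a multiple of the identity. Together, the two parts show that the least uniform error $\varepsilon_m$ attainable with $m$ one-bit features satisfies
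\[
m^{\frac1{d+1}}(\log m)^{\frac d{d+1}}\lesssim\log(1/\varepsilon_m)\lesssim m^{\frac1{d+1}}\log m .
\]

\begin{theorem}\label{thm:dim}
Let $\X$ be the unit ball of $\R^d$. The least length of a one-bit feature map with $\sup_{\X\times\X}|\widehat k-k|\le\varepsilon$ is
\[
d\,\varepsilon^{-\alpha+o(1)},\qquad\alpha=2\Bigl(\frac{\log d-\log n}{\log d+\log n}\Bigr)_+ ,
\]
where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $d$.
\end{theorem}

In particular, the exponent in the RFF rate $d/\varepsilon^2$ is optimal exactly when $d$ grows faster than every power of $\log(1/\varepsilon)$.

\subsection{Space complexity}
Theorem~\ref{thm:main} shows that short words use memory best. If $b/\log r\to\infty$, then \eqref{bbound} gives $bm_b\ge(1-o(1))\II/(2\log2)$, the rate predicted by transform coding. When $n/\log r\to\infty$, one-bit features use less memory than this by a factor $\frac12\log_2r$. In the same regime, $b$-bit features with $b$ fixed need at least $b-o(1)$ times the memory of one-bit features. There is no conflict with entropy bounds such as \cite{KW}, because only the feature vectors are quantized, and not their convex hull.

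On a fixed cube, the $p$ condensed values in Theorem~\ref{thm:uniform}(2) are needed only to $O(n)$ bits each. Writing them in base $2^b$ shows that the optimal memory is $\Theta(n^{d+1}/\log^dn)$ for every word length $\log n\le b\le n$. Table~\ref{table} collects the one-bit results.

\begin{table}[ht]
\caption{Optimal number of one-bit features per sample.}\label{table}
\centering
\begin{tabular}{lll}
\toprule
Guarantee & Setting & Bits\\
\midrule
Spectral & integrable kernel, large cube, $\eta$ fixed & $(1+o(1))\,m_\R$\\
Spectral & RBF, large cube, $\eta\to0$ & $\Theta(r+\II/\log r)$\\
Uniform & RBF, fixed cube & $(\log(1/\varepsilon))^{d+1+o(1)}$\\
Uniform & RBF, unit ball, any $d$ & $d\,\varepsilon^{-\alpha+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
As in \cite{ZMDR,ZKCS}, the learner is linear in a dense stored vector. In low dimension, storing $x$ itself or the nonzero entries of a sparse vector takes fewer bits, but then the decoder is not linear in those bits. A feature with $2^b$ unequally spaced levels is a linear combination of $2^b$ one-bit features. So the one-bit lower bounds apply to such alphabets with $m$ replaced by $2^bm$.
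\end{remark}

\section{Conclusion}
We have matched upper and lower bounds for the memory of quantized kernel features. On large domains, noise shaping lets one bit replace one real feature, and at high precision each bit carries about $\frac12\log_2r$ binary digits. On a fixed domain the best error is stretched exponential in the number of bits. Two gaps remain in fixed dimension. The bounds in \eqref{mainbound} differ by a factor of at most $2$ when $n\asymp\log r$. For $b=1$, the two parts of Theorem~\ref{thm:uniform} differ by a factor $\log\log(1/\varepsilon)$.

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15, 2009.
\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.
\bibitem{AKM} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In \emph{ICML}, 2017.
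\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.
\bibitem{CN} Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599, 2022.
\bibitem{CG} E. Chou and C. S. G\"unt\"urk. Distributed noise-shaping quantization: I. \emph{Constr. Approx.}, 44:1--22, 2016.
\bibitem{CLM} A. Cloninger, Q. T. Le Gia, and H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.
\bibitem{CKS} A. Cotter, J. Keshet, and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.
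\bibitem{DDR} T. Dao, C. De Sa, and C. R\'e. Gaussian quadrature for kernel features. In \emph{NIPS}, 2017.
\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, and F. Krahmer. An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes. \emph{Comm. Pure Appl. Math.}, 64:883--919, 2011.
\bibitem{ER} P. Erd\H os and A. R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8, 1963.
\bibitem{FVY} A. Fazeli, A. Vardy, and E. Yaakobi. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241, 2015.
\bibitem{KW} F. Krahmer and R. Ward. Lower bounds for the error decay incurred by coarse quantization schemes. arXiv:1004.3517, 2010.
\bibitem{Kuhn} T. K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27:489--499, 2011.
\bibitem{LL} X. Li and P. Li. Quantization algorithms for random Fourier features. arXiv:2102.13079, 2021.
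\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{SJ} V. Schellekens and L. Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560, 2020.
\bibitem{SS} V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity}, 6:301--311, 1997.
\bibitem{ZKCS} J. Zhang, H. Kannan, A. Cloninger, and R. Saab. Sigma-Delta and distributed noise-shaping quantization methods for random Fourier features. arXiv:2106.02614, 2021.
\bibitem{ZMDR} J. Zhang, A. May, T. Dao, and C. R\'e. Low-precision random Fourier features for memory-constrained kernel approximation. In \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix
\section{Useful Lemmata}
If $k(x,y)=\langle\phi(x),\phi(y)\rangle_\HH$, then $K=\Phi^*\Phi$, where $\Phi v=\int_\X v(x)\phi(x)\,dx$. The integral is a sum when $\X$ is finite. Likewise $\widehat K=\widehat\Phi^*\widehat\Phi$, with $Vq$ in place of $\phi$. For the RBF kernel we take $\HH=L^2(\R^d)$ and
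\begin{equation}\label{h}
\phi(x)=h(x-\cdot),\qquad h(u)=(2/\pi)^{d/4}e^{-\|u\|_2^2},\qquad\widehat h(\omega)=(2\pi)^{d/4}e^{-\|\omega\|_2^2/4}.
\end{equation}

\begin{lemma}\label{lem:spectral}
\textup{(i)} If $\|\widehat\Phi-\Phi\|\le\Delta\sqrt\eta/2$, then \eqref{spectral} holds.

\textup{(ii)} Suppose that \eqref{spectral} holds and that the range of $\widehat K$ lies in a finite-dimensional space $E$. Put $\tau=\Delta\eta/(1-\Delta)\le\eta$. Then $K$ has at most $\dim E$ eigenvalues larger than $\tau$, and $\operatorname{dist}(\Phi^*u,E)^2\le\eta\|u\|^2$ for all $u\in\HH$.
\end{lemma}
\begin{proof}
(i) For a unit vector $v$,
\[
\bigl|\|\widehat\Phi v\|^2-\|\Phi v\|^2\bigr|\le\Delta\sqrt\eta\,\|\Phi v\|+\Delta^2\eta/4\le\Delta(\|\Phi v\|^2+\eta).
\]
(ii) For $v\perp E$ we have $\widehat Kv=0$, so \eqref{spectral} gives $\|\Phi v\|^2\le\tau\|v\|^2$. The first claim follows from the min-max principle, and the second by taking adjoints.
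\end{proof}
For the estimate \eqref{estimate} we may take $E$ to be the span of the coordinates of $q$.

\begin{lemma}[Local Fourier features]\label{lem:fourier}
Let $h$ be a real even Schwartz function, $\phi(x)=h(x-\cdot)$, and $\X=[-T,T]^d$. For $w\ge1$ put $S=w^2+2w$, $\Gamma=(2\pi/S)\Z^d$ and $G=\lceil2T/w^2\rceil^d$. Let $F=-F\subset\Gamma$ be finite, and let $\delta_\omega=\delta_{-\omega}\in(0,1]$. Then there is a one-bit feature map of length at most
\[
1+G+\gamma(G)\,G\sum_{\omega\in F}\Bigl(1+\frac{2\log(2/\delta_\omega)}{\log2G}\Bigr)
\]
for which $\|\widehat\Phi-\Phi\|$ is at most
\[
\int_{\|u\|_\infty\ge w}|h|+(2S)^d\sup_{\|u\|_\infty\le S-w}\ \sum_{j\in\Z^d\setminus\{0\}}|h(u+Sj)|
+2^d\sum_{\omega\in\Gamma\setminus F}|\widehat h(\omega)|+2^{d+1}\sum_{\omega\in F}\delta_\omega|\widehat h(\omega)| .
\]
\end{lemma}
\begin{proof}
Cover $\X$ by $G$ disjoint cubes $c$ of side $w^2$, and let $c^+$ be the concentric cube of side $S$. For $x\in c$, approximate $h(x-u)$ by
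\[
\mathbf 1_{c^+}(u)\,S^{-d}\sum_{\omega\in F}\widehat h(\omega)\bigl(\cos(\omega\cdot x)\cos(\omega\cdot u)+\sin(\omega\cdot x)\sin(\omega\cdot u)\bigr).
\]
Each pair $\pm\omega$ contributes two features $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$, and $\omega=0$ contributes one. Quantize them to accuracy $\delta_\omega$ with Proposition~\ref{prop:local}. This gives the stated length.

For $u\notin c^+$ the error kernel is at most $|h(x-u)|\mathbf 1_{\|x-u\|_\infty\ge w}$, and Young's inequality gives the first term. For $u\in c^+$ we have $\|x-u\|_\infty\le S-w$, so this part of the error has operator norm at most $(2S)^d$ times its supremum. Poisson's formula $\sum_jh(x-u+Sj)=S^{-d}\sum_{\omega\in\Gamma}\widehat h(\omega)\cos(\omega\cdot(x-u))$ bounds that supremum and gives the other three terms.
\end{proof}

The lower bounds rest on the next two lemmata.

\begin{lemma}\label{lem:points}
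Let $J\ge1$ be an integer, $t=(2J+1)^d$, $\rho=(2Jt)^{-2}$ and $\mathcal F=\{\nu\in\Z^d:\nu_1\ge1,\ \|\nu\|_\infty\le J\}$. There are random points $\theta_1,\dots,\theta_t$, each uniform on $(\R/2\pi\Z)^d$, such that the averages $t^{-1}\sum_{l}e^{i\nu\cdot\theta_l}$, $\nu\in\mathcal F$, are independent and uniform on the disc $\{|\zeta|\le\rho\}$.
\end{lemma}
\begin{proof}
Let $u$ range over the $t$ points of the grid $\frac{2\pi}{2J+1}\Z^d$ modulo $2\pi$. For $a\in\mathbb C^{\mathcal F}$ put
\[
\xi_a(u)=2\re\sum_{\nu\in\mathcal F}\frac{a_\nu}{i\nu_1}e^{-i\nu\cdot u},\qquad
\Psi_\nu(a)=\frac1t\sum_ue^{i\nu\cdot u}e^{i\nu_1\xi_a(u)}.
\]
Since $\mathcal F$ has at most $t/2$ elements, $|\xi_a(u)|\le t\|a\|_\infty$. Write $e^{is}=1+is+\chi(s)$, so that $|\chi'(s)|\le|s|$. Orthogonality of characters on the grid gives $\Psi(a)=a+R(a)$, where $R_\nu(a)=t^{-1}\sum_ue^{i\nu\cdot u}\chi(\nu_1\xi_a(u))$.

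On the ball $\|a\|_\infty\le2\rho$, the map $R$ has Lipschitz constant at most $2\rho J^2t^2=1/2$, and $R(0)=0$. So for $\|y\|_\infty\le\rho$, the map $a\mapsto y-R(a)$ is a contraction of this ball. Its fixed point $a(y)$ is continuous in $y$ and satisfies $\Psi(a(y))=y$.

Take $y$ uniform on the polydisc of radius $\rho$, and take $\vartheta$ independent and uniform on the torus. The points $u+\xi_{a(y)}(u)e_1+\vartheta$ are uniform. Their averages are $e^{i\nu\cdot\vartheta}y_\nu$, which have the same joint law as the $y_\nu$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $q$ be a $b$-bit feature map of length $m$. Let $(x_{c,1},\dots,x_{c,t})$, $c=1,\dots,G$, be independent random tuples in $\X$. Let $g_1,\dots,g_R$ be bounded real functions such that the variables $Y_j=t^{-1}\sum_{c,l}g_j(x_{c,l})$ have a joint density bounded by $A^R$. Suppose that linear combinations $p_j$ of the coordinates of $q$ satisfy $t^{-1}\sum_{c,l}\E|(g_j-p_j)(x_{c,l})|^2\le\sigma_j^2$. Then
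\[
m\log\bigl(5\cdot2^bt\sqrt G\bigr)\ge\sum_{j=1}^R\log\frac1{5A\sigma_j}.
\]
\end{lemma}
\begin{proof}
Relabel $\mathcal A_b$ affinely as $\{0,\dots,2^b-1\}$, and let $Z$ be the sum of all the relabeled vectors $q(x_{c,l})$. By independence of the tuples, each coordinate of $Z$ has variance at most $Gt^24^{b-1}$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Hence $H(Z)\le m\log(5\cdot2^bt\sqrt G)$.

The variable $\widehat Y_j=t^{-1}\sum_{c,l}p_j(x_{c,l})$ is a function of $Z$. By independence of the tuples, and Cauchy--Schwarz within each tuple, $Y_j-\widehat Y_j$ has variance at most $\sigma_j^2$. Writing $\mathsf h$ for differential entropy, we obtain
\[
H(Z)\ge\mathsf h(Y)-\mathsf h(Y\mid Z)\ge-R\log A-\sum_j\log(\sqrt{2\pi e}\,\sigma_j).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:free}, \ref{thm:main} and \ref{thm:data}}\label{app:spectral}
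\subsection{Proof of Theorem~\ref{thm:free}}
The lower bound is Szeg\H o's theorem. By dominated convergence, $|\X|^{-1}\tr K^j\to(2\pi)^{-d}\int\widehat\kappa^j$ for each $j\ge1$, and $0\preccurlyeq K\preccurlyeq\|\kappa\|_1I$. By the method of moments, the number of eigenvalues above $\tau$ is asymptotic to $|\X|(2\pi)^{-d}|\{\widehat\kappa>\tau\}|$. This number is at most $m_\R$, by Lemma~\ref{lem:spectral}(ii).

For the upper bound fix $0<\sigma<\tau/2$, and let $B$ be the compact set $\{\widehat\kappa\ge\tau-\sigma\}$. Choose a real even $\widehat h\in C^\infty$, supported in $B$, with $|\widehat h^2-(\widehat\kappa-\tau+\sigma)_+|\le\sigma/4$. We claim that
\begin{equation}\label{margin}
(1-\Delta)(\widehat\kappa+\eta)+\sigma/4\le\widehat h^2+\eta\le(1+\Delta)(\widehat\kappa+\eta)-\sigma/4 .
\end{equation}
The left inequality reads $(1-\Delta)(\widehat\kappa-\tau)+\sigma/4\le\widehat h^2$. Where $\widehat\kappa\le\tau-\sigma/2$, its left side is nonpositive. Elsewhere its left side is at most $\widehat\kappa-\tau+\sigma/2\le\widehat h^2$. The right inequality holds because $\widehat h^2\le\widehat\kappa+\sigma/4$ and $\Delta\eta\ge\tau/2>\sigma$.

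Let $\Phi_0$ be the operator associated with $x\mapsto h(x-\cdot)$. Then $\Phi_0^*\Phi_0$ and $K$ are the compressions to $L^2(\X)$ of the Fourier multipliers $\widehat h^2$ and $\widehat\kappa$. Also $\|\Phi_0\|\le\|\widehat h\|_\infty$. So by \eqref{margin}, condition \eqref{spectral} holds once $\|\widehat\Phi-\Phi_0\|$ is below a constant that does not depend on $T$.

Lemma~\ref{lem:fourier} achieves this with $F=\Gamma\cap B$, any sufficiently large $w$, and a small constant $\delta_\omega=\delta(w)$. Letting $T\to\infty$ gives
\[
\limsup_{T\to\infty}\frac{m_1}{|\X|}\le\frac{1+\#(\Gamma\cap B)}{w^{2d}}.
\]
Since $B$ is compact, the upper limit of the right side as $w\to\infty$ is at most $(2\pi)^{-d}|B|$. Finally let $\sigma\to0$. \qed

\subsection{Upper bound in Theorem~\ref{thm:main}}
Put $n'=n+\sqrt n$. Apply Lemma~\ref{lem:fourier} to \eqref{h} with
\[
w=n,\qquad F=\{\omega\in\Gamma:\|\omega\|_2^2\le2n'\},\qquad\delta_\omega=\exp(\|\omega\|_2^2/4-n'/2).
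\]
The first two error terms are at most $n^{O(1)}e^{-n^2}$, and the last two are at most $n^{O(1)}e^{-n'/2}$. Their sum is $o(\sqrt\eta)$, so \eqref{spectral} holds by Lemma~\ref{lem:spectral}(i).

The hypothesis on $T$ gives $G\sim|\X|/S^d$ and $\log G\sim\log r$. Comparing lattice sums with the integrals in \eqref{rI}, we get
\[
G\cdot\#F\sim r,\qquad G\sum_{\omega\in F}2\log(2/\delta_\omega)\sim\II .
\]
Since $G=o(r)$, the length is at most $(1+o(1))(r+\II/\log r)$. The vectors $Vq(x)$ lie in a space of dimension at most $G\cdot\#F$, so also $m_\R\le(1+o(1))r$. \qed

\subsection{Lower bounds in Theorem~\ref{thm:main}}
Let $E$ be as in Lemma~\ref{lem:spectral}(ii), with $\dim E\le m$. Place in $\X$ a grid of $G\sim|\X|/n^{2d}$ cubes $c=x_c+[0,n^2)^d$, separated by gaps of width $2n^{3/2}$. Let $U$ be their union. For $\nu\in\Z^d$ and $\omega=2\pi\nu/n^2$, put $g_{c,\nu}(x)=\mathbf 1_c(x)e^{i\omega\cdot(x-x_c)}$.

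\emph{Step 1: approximation of $g_{c,\nu}$.} We claim that whenever $\|\omega\|_2^2\le2n$, some $p_{c,\nu}\in E+iE$ satisfies
\begin{equation}\label{test}
\|g_{c,\nu}-p_{c,\nu}\|_{L^2(U)}^2\le n^{O(1)}\exp(\|\omega\|_2^2/2-n).
\end{equation}
Let $c'$ be $c$ enlarged by $n^{3/2}$ on every side. Put $\psi(x)=\prob(x+\zeta\in c')$ with $\zeta\sim\mathcal N(0,nI_d)$, and let $f(x)=\psi(x)e^{i\omega\cdot(x-x_c)}$. Write $\pi_0=\prob(\|\zeta\|_\infty\ge n^{3/2})\le2de^{-n^2/2}$. Then $1-\psi\le\pi_0$ on $c$, and $\int_{U\setminus c}\psi\le|c'|\pi_0$. Hence $\|f-g_{c,\nu}\|^2_{L^2(U)}\le n^{O(1)}e^{-n^2/2}$.

On $\X$ we have $f=\Phi^*u$, where $\widehat u=\widehat f/\widehat h$. By Plancherel's theorem,
\[
\|u\|_2^2\le C|c'|^2\int\exp\bigl(-n\|\xi\|_2^2+\|\omega+\xi\|_2^2/2\bigr)d\xi
\le n^{O(1)}\exp\Bigl(\frac{\|\omega\|_2^2}2+\frac{\|\omega\|_2^2}{4n-2}\Bigr).
\]
Lemma~\ref{lem:spectral}(ii), applied to the real and imaginary parts of $u$, now gives \eqref{test}.

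\emph{Step 2: the rank.} There are $(1-o(1))r$ functions $g_{c,\nu}$ with $\|\omega\|_2^2\le2(n-\sqrt n)$. They are orthogonal in $L^2(U)$ and have norm at least $1$. By \eqref{test}, each is within $o(1)$ of one complex space of dimension at most $m$. After normalization, their projections onto that space have squared norms summing to at most $m$. Hence $m_\R\ge(1-o(1))r$.

\emph{Step 3: the entropy.} Now let $E$ be spanned by the coordinates of a $b$-bit feature map of length $m$. For each cube take an independent copy of the points of Lemma~\ref{lem:points}, with $J=\lceil n^3\rceil$. Represent them in $[0,2\pi)^d$ and put $x_{c,l}=x_c+n^2\theta_{c,l}/(2\pi)$.

Apply Lemma~\ref{lem:entropy} to the real and imaginary parts of all $g_{c,\nu}$ with $\nu_1\ge1$ and $\|\omega\|_2^2\le2n$. By Lemma~\ref{lem:points} we may take $A=1/\rho=n^{O(1)}$. Each $x_{c,l}$ is uniform on $c$, so we may take $\sigma_j^2$ to be the right side of \eqref{test}. Therefore
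\[
m\Bigl(\frac12\log G+b\log2+O(\log n)\Bigr)\ge G\sum_\nu\Bigl(n-\frac{\|\omega\|_2^2}2-O(\log n)\Bigr)=\Bigl(\frac12-o(1)\Bigr)\II .
\]
The factor $\frac12$ on the right comes from the restriction $\nu_1\ge1$. Since $\log G\sim\log r$ and $\log n=o(\log r)$, this proves \eqref{bbound}. Together with Step 2, it completes the proof of \eqref{mainbound}. \qed

\subsection{Proof of Theorem~\ref{thm:data}}
Partition $\R^d$ into cubes $c$ of side $\sqrt{2\ell}$. Let $\Phi_c$ and $K_c=\Phi_c^*\Phi_c$ correspond to the data in $c$. Let $\Pi_c$ project onto the eigenvectors of $K_c$ with eigenvalue above $2\tau$, and let $r_c$ be its rank. Color the cubes with $2^d$ colors according to the parities of their indices.

\emph{The total rank.} Entries of $K$ between different cubes of one color are at most $e^{-\ell}=\tau/N$. So the Gram matrix of a color differs from $\bigoplus_cK_c$ by at most $\tau$ in norm. By Weyl's inequality and interlacing, the $r_c$ of one color sum to at most $R$. Hence $\sum_cr_c\le2^dR$. The same comparison shows that the blocks $\Phi_c(I-\Pi_c)$ of one color form an operator of squared norm at most $3\tau$. All colors together give squared norm at most $3\cdot2^d\tau$.

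\emph{The local rank.} Center $c$ at the origin, so that $\|x\|_2^2\le d\ell/2$ on $c$. Truncate
\begin{equation}\label{taylor}
k(x,y)=e^{-\|x\|_2^2/2}e^{-\|y\|_2^2/2}\sum_{j\ge0}\frac{\langle x,y\rangle^j}{j!}
\end{equation}
after degree $J=\lceil(d+1)\ell\rceil$. The remainder is positive semidefinite. Its diagonal is a Poisson tail, bounded by $\exp((e-1)\|x\|_2^2-J)\le e^{-\ell}$. So its trace is at most $\tau$, and $r_c\le D:=(J+1)^d\le C_d\sqrt R$.

\emph{Quantization.} Let $v_{c,j}\in\HH$, $j\le r_c$, be the leading left singular vectors of $\Phi_c$, and let $v_{c,j}=0$ for $j>r_c$. Apply Proposition~\ref{prop:local} with $a_j(x)=\langle\phi(x),v_{c(x),j}\rangle$ and $\delta_j^2=\tau/(ND)$. Without rounding, this replaces $\Phi_c$ by $\Phi_c\Pi_c$. The rounding error has squared Frobenius norm at most $\tau$. Thus
\[
\|\widehat\Phi-\Phi\|^2\le2(3\cdot2^d+1)\tau\le\Delta^2\eta/4,
\]
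and \eqref{spectral} holds. We have $G\le\sum_jG_j\le2^dR$ and $\log(2/\delta_j)\le C_d\ell$. The indices with $G_j\ge R^{1/4}$ cost at most $C_dR(1+\ell/\log R)$ bits. The others cost at most $C_dDR^{1/4}\ell\le C_d'R\ell/\log R$ bits. \qed

\section{Proofs of Theorems \ref{thm:uniform} and \ref{thm:dim}}\label{app:pointwise}
In the first two subsections, constants may depend on $d$, $T$ and $\beta$.

\subsection{Lower bound in Theorem~\ref{thm:uniform}}
Put $D=\lfloor n/(2d\log n)\rfloor$ and $J=\lfloor D/(4d)\rfloor$. For $\nu\in\{1,\dots,J\}^d$ let $g_\nu(x)=\prod_i\mathsf T_{\nu_i}(x_i/T)$, where $\mathsf T_j$ is the Chebyshev polynomial. We first approximate $g_\nu$ by translates of the kernel.

Let $\delta=T/D$ and $\zeta_i=e^{\delta x_i}$. For $\mu\in\{0,\dots,D\}^d$ we have $\delta\mu\in\X$ and
\[
k(x,\delta\mu)=e^{-\|x\|_2^2/2}\,e^{-\|\delta\mu\|_2^2/2}\,\zeta^\mu .
\]
Regard $g_\nu(x)\exp(\sum_ix_i^2/2)$ as an analytic function of $\zeta$ on the polydisc $|\zeta_i-1|\le\varrho:=\delta\sqrt D/2$. There $|x_i|\le\sqrt D$. Since $|\mathsf T_j(s)|\le(2|s|+1)^j$, the function is bounded by $C^DD^{D/8}$.

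For $x\in\X$ we have $|\zeta_i-1|\le2\delta T=(4T/\sqrt D)\varrho$. Truncate the Taylor series at $\zeta=(1,\dots,1)$ to degree $D$ in each variable. By Cauchy's estimates, the error on $\X$ is at most $C^DD^{-3D/8}$. The coefficients of the truncation in the monomials $\zeta^\mu$ have absolute sum at most $C^DD^{D/8}(2/\varrho)^{dD}$. Hence, for large $n$,
\[
\sup_{x\in\X}\Bigl|g_\nu(x)-\sum_\mu a_\mu k(x,\delta\mu)\Bigr|\le C^DD^{-3D/8},\qquad\sum_\mu|a_\mu|\le D^{dD}\le e^{n/2}.
\]
Now replace $k(x,\delta\mu)$ by $\langle q(x),w(\delta\mu)\rangle$. Since $D\log D\sim n/(2d)$, some linear combination of the coordinates of $q$ is uniformly within $\sigma=e^{-n/(6d)}$ of $g_\nu$.

Take the points of Lemma~\ref{lem:points} and put $x_l=T\cos\theta_l$ coordinatewise. Then $g_\nu(x_l)$ is the average of $\re e^{i\nu'\cdot\theta_l}$ over the $2^{d-1}$ frequencies $\nu'=(\nu_1,\pm\nu_2,\dots,\pm\nu_d)$. So the variables $t^{-1}\sum_lg_\nu(x_l)$ are independent, with densities at most $A=2^d/\rho=n^{O(1)}$. Lemma~\ref{lem:entropy} with $G=1$ gives
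\[
m\bigl(b\log2+O(\log n)\bigr)\ge J^d\Bigl(\frac n{6d}-O(\log n)\Bigr),
\]
which is the claim. \qed

\subsection{Upper bound in Theorem~\ref{thm:uniform}}
We use two known results.
\begin{itemize}
\item (Remez inequality \cite{BG}.) If $f$ is a real polynomial of degree at most $J$, $B\subset\R^d$ is a convex body, and $B'\subset B$ has positive measure, then $\sup_B|f|\le(4d|B|/|B'|)^J\sup_{B'}|f|$.
\item (Nets for half-spaces \cite{BEHW}.) For each $\pi_0>0$ there is $C_0$ with the following property. With probability at least $1-e^{-p/C_0}$, a sample of $p\ge C_0R$ independent copies of a random vector in $\R^R$ meets every half-space of probability at least $\pi_0$.
\end{itemize}

Put $J=\lceil5n/\log n\rceil$, $R=\binom{J+d}d$, $\lambda=\lceil J\log J/\log\beta\rceil$ and $p=\lceil C_0R\rceil$, where $\pi_0$ is chosen below. Index the RFFs by a block $l\le p$ and a position $j\le\lambda$. Define $A\in\R^{p\times R}$ by
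\[
A_{l\mu}=\sum_{j=1}^\lambda\beta^{-j}\omega_{lj}^\mu\cos(\xi_{lj}+|\mu|\pi/2),\qquad|\mu|\le J .
\]
Then $A(x^\mu/\mu!)_\mu$ is the Taylor polynomial of $V_\beta z(x)$ of degree $J$. Since $m=J^{O(1)}$, with probability $1-o(1)$ all $\|\omega_{lj}\|_2\le J^{1/8}$. In that case, Taylor's theorem and \eqref{beta} show that $Y(x)=V_\beta q(x)/(2-\beta)$ satisfies
\begin{equation}\label{Y}
\sup_{x\in\X}\|Y(x)-A(x^\mu/\mu!)_\mu\|_2\le C^JJ^{-7J/8}.
\end{equation}

Next we bound the least singular value of $A$. Fix a unit vector $a\in\R^R$ and put $f(\omega)=\sum_\mu a_\mu i^{|\mu|}\omega^\mu$. The term $j=1$ of $(Aa)_l$ is $\beta^{-1}\re(e^{i\xi_{l1}}f(\omega_{l1}))$. The other terms are independent of it and symmetric.

By Parseval's identity, $|f|\ge1$ at some point of the unit polydisc. Bernstein's inequality for ellipses then gives $\sup_{[-1,1]^d}|f|\ge(1+\sqrt2)^{-dJ}$. Apply the Remez inequality to $\re f$ or $\operatorname{Im}f$. It shows that $|f|\ge c^J$ on at least half of $[-1,1]^d$, where the Gaussian density is bounded below. After decreasing $c$, we get $\prob((Aa)_l\ge c^J)\ge\pi_0$ for some $\pi_0=\pi_0(d)>0$. By the result on half-spaces, with probability $1-o(1)$ we have $\|Aa\|_2\ge c^J$ for all unit vectors $a$ at once.

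Let $A^+$ be the pseudoinverse of $A$. For $|\mu|\le J/2$ we have $\mu!\le J^{J/2}$, so \eqref{Y} gives
\[
|\mu!\,(A^+Y(x))_\mu-x^\mu|\le C^JJ^{-3J/8}.
\]
The map $\phi$ in \eqref{h} extends to an entire function with $\|\phi(x+iy)\|=e^{\|y\|_2^2}$. Its Taylor coefficients therefore satisfy $\|\phi_\mu\|\le e^{ds^2}s^{-|\mu|}$ for all $s>0$. Define
\[
Vq(x)=\sum_{|\mu|\le J/2}\mu!\,(A^+Y(x))_\mu\,\phi_\mu .
\]
Use $s=1$ for the retained terms and $s=\sqrt J$ for the tail. This gives $\|Vq(x)-\phi(x)\|\le C^JJ^{-J/4}=o(\varepsilon)$ on $\X$, and hence $\sup|\widehat k-k|\le\varepsilon$. Since $V$ factors through $V_\beta$, the estimate has the stated form. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}
Here factors of $n$ are negligible, and the proof uses standard rank arguments. It suffices to treat sequences $\varepsilon\to0$ along which $\log d/\log n\to a\in[0,\infty]$ and $(\log d)/n$ converges in $[0,\infty]$. The optimal length is nondecreasing in $d$, so the case $a<1$ follows from $a=1$. For $1\le a<\infty$, put
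\[
\alpha_0=\frac{2(a-1)}{a+1},\qquad J=\Bigl\lceil\frac{2n}{(a+1)\log n}\Bigr\rceil .
\]
Then $J^J=\varepsilon^{-2/(a+1)+o(1)}$, $(d/J)^J=\varepsilon^{-\alpha_0+o(1)}$, and $dnC^J=\varepsilon^{-o(1)}$.

\emph{Upper bounds.} Suppose $a=\infty$. Symmetrization and contraction (see \cite[Section 2]{CN}) give
\[
\E\sup_{\|u\|_2\le2}\Bigl|\frac1p\sum_{j\le p}\cos(\omega_j\cdot u)-\kappa(u)\Bigr|\le C\sqrt{d/p}.
\]
So $O(d/\varepsilon^2)$ sine and cosine features suffice, each with $O(n)$ binary digits.

Suppose $a<\infty$, and split \eqref{taylor} after degree $J$. The first part has rank at most $\binom{d+J}J\le\varepsilon^{-\alpha_0-o(1)}$. The remainder is positive semidefinite, with diagonal at most $1/J!$. By the Johnson--Lindenstrauss lemma, $O(dn(1+(J!\varepsilon)^{-2}))\le\varepsilon^{-\alpha_0-o(1)}$ features approximate it within $\varepsilon/4$ on an $(\varepsilon/4)$-net of $\X$. Move each $x$ to a nearest point of the net, and store each feature with $O(n)$ binary digits. Since $k$ is $1$-Lipschitz in each variable, the total error is at most $\varepsilon$.

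\emph{Lower bound when $d=\varepsilon^{-o(1)}$.} There is nothing to prove if $a=1$, and by monotonicity we may assume $1<a<\infty$. Restrict to $\{\pm d^{-1/2}\}^d$ with the uniform probability measure. Then $\tr K=1$. Moreover, $K$ has the eigenvalue $\theta^J(1-\theta)^{d-J}$ with multiplicity $\binom dJ\ge(d/J)^J$, where $\theta=(1-e^{-2/d})/2\in[\frac1{2d},\frac1d]$.

Let $\Pi$ project onto the range of $\widehat K$. The operator $\widehat K-K$ has Hilbert--Schmidt norm at most $\varepsilon$, so $1-\varepsilon\le\tr\widehat K\le\tr\Pi K+\varepsilon\sqrt m$. Hence either $m\ge\frac12\binom dJ$, or
\[
\varepsilon(1+\sqrt m)\ge\tr(I-\Pi)K\ge\frac12\binom dJ\theta^J(1-\theta)^d\ge\frac18(2J)^{-J}.
\]
In both cases $m\ge\varepsilon^{-\alpha_0+o(1)}$.

\emph{Lower bound when $d\ge\varepsilon^{-c_0}$ for some $c_0>0$.} Alon \cite{Alon} proved the following. If an $N\times N$ matrix has diagonal entries at least $1/2$, and its other entries are at most $\delta\in[\frac1{2\sqrt N},\frac14)$ in modulus, then its rank is at least $c\log N/(\delta^2\log(1/\delta))$.

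Fix an integer $j>4/c_0$. For unit vectors $x,y$ and $s\in[0,1]$ we have $e^{s\langle x,y\rangle}=e^{(s^2+1)/2}k(sx,y)$. Take the $j$-th finite difference in $s$ with step $1/j$. It shows that the kernel
\[
\Bigl(\frac{e^{\langle x,y\rangle/j}-1}{e^{1/j}-1}\Bigr)^j
\]
is uniformly within $C_j\varepsilon$ of a kernel of rank at most $m$. It equals $1$ on the diagonal and has modulus at most $|\langle x,y\rangle|^j$. A random choice gives $N=\lfloor\exp(d\varepsilon^{2/j}/4)\rfloor$ unit vectors whose pairwise inner products are at most $\varepsilon^{1/j}$ in modulus. Alon's bound with $\delta=(C_j+1)\varepsilon$ yields $m\ge c_jd\,\varepsilon^{-2+2/j}/n$. Since $j$ is arbitrary, the proof is complete. \qed

\end{document}
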